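\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\ICNN}{\mathsf{ICNN}}
\newcommand{\CPWL}{\mathsf{CPWL}}
\newcommand{\MAX}{\mathsf{MAX}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the depth of ICNNs in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the depth separation between $\relu$ networks and input convex neural networks (ICNNs) due to Bakaev, Brunck, Hertrich, Reichman and Yehudayoff. They found $3$-dimensional polytopes with $m$ vertices whose support functions need ICNN depth $\Omega(\sqrt m)$. We show that a $3$-dimensional cyclic polytope needs depth exactly $m-1$, the largest value possible, while an unrestricted network of depth two and size $O(m)$ suffices. For non-homogeneous functions, the same separation holds in the plane. The proof counts affine pieces, and uses only elementary convexity and one polynomial identity. It also answers a question of Valerdi on the depth of $3$-dimensional polytopes.
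\end{abstract}

\section{Introduction}

A neural network can be forced to compute a convex function by restricting the signs of its weights. This is the idea behind the input convex neural networks of Amos, Xu and Kolter~\cite{amos}. We are interested in how much depth the restriction costs when a function has to be represented exactly.

Our notation follows~\cite{bbhry}. A \emph{$\relu$ network} is a finite acyclic circuit with real inputs $x_1,\ldots,x_n$, whose gates apply affine maps or the map $\relu(x)=\max\{0,x\}$. Its \emph{size} is the number of gates. Its \emph{depth} is the largest number of $\relu$ gates along a path, so affine gates are free. An \emph{ICNN} is a network in which each gate computes one of the following:
\begin{enumerate}
\item an arbitrary affine function of the inputs;
\item a linear combination of earlier gates with non-negative coefficients, plus a constant;
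\item the $\relu$ of an earlier gate.
\end{enumerate}
By induction, all gates of an ICNN compute convex functions. We write $\relu_{n,k}$ and $\ICNN_{n,k}$ for the sets of functions $\R^n\to\R$ that the two models compute in depth at most $k$, with no bound on the size. The \emph{ICNN depth} of $F$ is the least $k$ with $F\in\ICNN_{n,k}$. The ICNN depth of a polytope $P\subset\R^n$ is that of its support function $h_P(x)=\max_{p\in P}\langle p,x\rangle$.

\medskip\noindent\textbf{Motivation.}
Without sign restrictions, depth two is enough for every continuous piecewise affine ($\CPWL$) function. For $n\le3$ this follows from~\cite{arora}, and for general $n$ it was recently proved in~\cite{two}. An ICNN depth lower bound for a convex $\CPWL$ function thus measures the price of keeping all intermediate results convex. Our aim is to derive such bounds directly from the convexity of the gates.

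\section{Input convex neural networks}

The identity
\begin{equation}\label{eq:add}
\max\{G,L\}=L+\relu(G-L)
\end{equation}
is a legal ICNN step whenever $L$ is affine. A maximum of $m$ affine functions therefore has ICNN depth at most $m-1$. How much of this depth is needed when there are only a few inputs?

Gagneux et al.~\cite{gagneux} found a convex function in $\relu_{2,2}\setminus\ICNN_{2,2}$. Valerdi~\cite{valerdi} proved that cyclic polytopes in dimension $n\ge4$ have unbounded depth, using the fact that their graphs are complete. In dimension three the graph of a polytope is planar, and large cliques are not available. This case was settled for ICNNs by Bakaev, Brunck, Hertrich, Reichman and Yehudayoff.

\begin{theorem}[{\cite[Section 3 and Appendix B]{bbhry}}]\label{thm:old}
There are constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For each $k\ge1$, some function in $\relu_{3,2}$ has ICNN depth greater than $k$ and at most $Ck^2$.
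\item[(ii)] For each $m\ge4$, some $3$-dimensional polytope with at most $m$ vertices has ICNN depth greater than $c\sqrt m$.
\end{enumerate}
\end{theorem}

Their proof, the only one we know of, realizes a patch of the triangular lattice as a polytope by Steinitz' theorem. It then shows that chains of triangular faces survive Minkowski decompositions, turns a network into a strategy for a coloring game, and analyzes the game with an isoperimetric inequality. We prove a stronger statement without any of these steps. Let
\[
T=\{5,5^2,\ldots,5^m\}
\qquad\text{and}\qquad
P_m=\conv\{(t,t^2,t^3):t\in T\}.
\]
The support function of the cyclic polytope $P_m$ and its restriction to a plane are
\[
F_m(x,y,z)=\max_{t\in T}\,(tx+t^2y+t^3z)
\qquad\text{and}\qquad
f_m(x,y)=F_m(x,y,-1).
\]

\begin{theorem}\label{thm:main}
For every $m\ge2$, both $F_m$ and $f_m$ have ICNN depth exactly $m-1$. Both are computed by $\relu$ networks of depth at most two and size $O(m)$.
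\end{theorem}

Taking $m=k+2$ gives Theorem~\ref{thm:old}(i), with $k+1$ in place of $Ck^2$. The unrestricted network then has size $O(k)$, compared with $O(k^2)$ in~\cite{bbhry}. For $m\ge4$, the polytope $P_m$ is $3$-dimensional by the Vandermonde determinant, and $m-1>\sqrt m$. This gives Theorem~\ref{thm:old}(ii).

\medskip\noindent\textit{Proof Sketch.}
Fix the $m$ open regions on which $f_m$ is affine. For a convex function $G$, count the distinct affine functions that agree with $G$ on at least one whole region. A $\relu$ gate adds at most one to this count. For sums, we use that the convex hull of any two regions meets the first two regions. So if a convex function repeats an affine piece on two regions, it cannot have different pieces on the first two. A summand that tells the first two regions apart thus tells all of them apart. The same holds in every subfamily of the regions, and it follows that sums do not increase the count. The count is $1$ at the inputs and $m$ at the output.

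\medskip
The lower bound is proved in full in Appendix~\ref{app:lower}, and the depth-two network is given in Appendix~\ref{app:upper}.

The general plan, to find a quantity that sums cannot increase and maxima increase slowly, comes from earlier work. The quantity is the clique number in~\cite{valerdi}, where the resulting theorem is credited to Santos. It is based on chains of triangles in~\cite{bbhry}, and it is a measure of symmetry in the work of Bakaev and Yehudayoff~\cite{by}. Cyclic polytopes were used as hard instances in~\cite{valerdi}. Arguments in which one collapse in a summand forces others go back at least to Shephard~\cite{shephard}, and Padrol and Poullot~\cite{pp} develop them for non-adjacent vertices. What we add is the count of pieces, the convex hull condition that controls it, and a planar family of regions satisfying this condition.

Valerdi~\cite{valerdi} works in a stronger model, where a layer may take the convex hull of any two polytopes built earlier. We call the resulting notion \emph{polytope depth}; see Appendix~\ref{app:newton}. He left open whether it is bounded in dimension three, and Theorem~\ref{thm:old} does not decide this. Our argument covers his model too.

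\begin{corollary}\label{cor:valerdi}
For every $m\ge2$, the polytope depth of $P_m\subset\R^3$ is exactly $\lceil\log_2m\rceil$.
\end{corollary}

The argument also recovers the other two depth lower bounds of~\cite{bbhry}. They concern $\MAX_n(x)=\max\{x_1,\ldots,x_n\}$ and the functions given by $\mathsf m_0=0$ and $\mathsf m_n=\relu(x_n+\mathsf m_{n-1})$. A network is \emph{monotone} if all its weights, other than the biases, are non-negative.

\begin{corollary}[\cite{bbhry}]\label{cor:max}
For every $n\ge1$, the ICNN depth of $\MAX_n$ is $n-1$, and the least depth of a monotone network for $\mathsf m_n$ is $n$.
\end{corollary}

The two corollaries are proved in Appendices~\ref{app:lower} and~\ref{app:max}.

\section{Limitations and future work}

The dimensions in Theorem~\ref{thm:main} cannot be lowered. A convex $\CPWL$ function on the line has ICNN depth at most one. A polygon has ICNN depth at most two, because it decomposes into a Minkowski sum of triangles and segments~\cite[Section 15.1]{grunbaum}.

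Our proof depends on the coordinates of $P_m$, whereas the argument of~\cite{bbhry} uses only the face structure of its polytope. These coordinates are exponentially large in $m$, and we do not know whether integer coordinates of polynomial magnitude can force linear depth in $\R^3$. We also treat exact representation only. In particular, we do not revisit the inapproximability results of~\cite{bbhry} for monotone networks. It would be interesting to find a version of the count that tolerates small errors.

\appendix

\section{Polytopes and support functions}\label{app:newton}

This section is needed only for Corollary~\ref{cor:valerdi}. Points have polytope depth zero. For $d\ge1$, a polytope has polytope depth at most $d$ if it is a finite Minkowski sum $\sum_j\conv(K_j\cup K'_j)$, where all $K_j$ and $K'_j$ have polytope depth at most $d-1$~\cite{valerdi}. The support function of a point is linear, and directly from the definition,
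\begin{equation}\label{eq:support}
h_{K+K'}=h_K+h_{K'}
\qquad\text{and}\qquad
h_{\conv(K\cup K')}=\max\{h_K,h_{K'}\}.
\end{equation}
So it is enough to understand sums and maxima of convex functions.

\section{Lower bounds for ICNNs}\label{app:lower}

We use three textbook properties of convex functions.

\begin{fact}\label{fact}
Let $G,H:\R^n\to\R$ be convex, let $L$ be affine, and let $A\subseteq\R^n$ be non-empty, open and convex.
\begin{enumerate}
\item[(a)] If $G=L$ on $A$, then the set $\{x\in\R^n:G(x)=L(x)\}$ is convex.
\item[(b)] If $\max\{G,H\}=L$ on $A$, then $G=L$ on $A$ or $H=L$ on $A$.
\item[(c)] If $G+H=L$ on $A$, then $G$ and $H$ are affine on $A$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) A local minimum of the convex function $G-L$ is global, so $G-L\ge0$ everywhere. The set in question is thus the sublevel set $\{G-L\le0\}$.
(b) One of the convex functions $G-L$ and $H-L$ vanishes at some point of $A$. It attains its maximum over $A$ at this interior point, so it is constant on $A$.
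(c) On $A$, the convex functions $G=L-H$ and $H=L-G$ are also concave.
\end{proof}

\subsection*{Counting pieces}

Let $(A_t)_{t\in T}$ be non-empty open convex subsets of $\R^n$, indexed by a finite set $T\subset\R$. We call this family \emph{interlocked} if, for all $s,t,u\in T$,
\[
\conv(A_u\cup A_t)\cap A_s\ne\emptyset
\qquad\text{whenever } u<t \text{ and } s\le t.
\]
If a convex function $G:\R^n\to\R$ agrees on $A_t$ with an affine function, we call that affine function the \emph{piece} of $G$ on $A_t$. It is unique because $A_t$ is open. Let
\[
\mu(G)=\text{the number of distinct pieces of $G$ on the sets $A_t$, $t\in T$.}
\]
Sets on which $G$ is not affine contribute nothing. Affine functions have $\mu=1$, and multiplication by a positive scalar does not change $\mu$.

\begin{lemma}\label{lem:count}
If the family is interlocked, then all convex $G,H:\R^n\to\R$ satisfy
\[
\mu(\max\{G,H\})\le\mu(G)+\mu(H)
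\qquad\text{and}\qquad
\mu(G+H)\le\max\{\mu(G),\mu(H)\}.
\]
Consequently, $\mu(F)\le k+1$ for every $F\in\ICNN_{n,k}$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact}(b), every piece of $\max\{G,H\}$ is a piece of $G$ or of $H$. This proves the first inequality.

For the second, choose $I\subseteq T$ of size $\mu(G+H)$ so that $G+H$ has pairwise distinct pieces on the sets $A_t$, $t\in I$. By Fact~\ref{fact}(c), both $G$ and $H$ have a piece on each of these sets. This settles the case $|I|\le1$. Otherwise, let $a<b$ be the two smallest elements of $I$. One of the summands, say $G$, has different pieces on $A_a$ and $A_b$.

Suppose that $G$ has the same piece $L$ on $A_u$ and $A_t$, for some $u<t$ in $I$. By Fact~\ref{fact}(a), we have $G=L$ on the open set $\conv(A_u\cup A_t)$. Since $a<b\le t$, this set meets each of $A_a$ and $A_b$ in a non-empty open set. The pieces of $G$ on $A_a$ and $A_b$ then both equal $L$, a contradiction. Hence $\mu(G)\ge|I|$.

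The last statement follows by induction over the gates. An affine function of the inputs has $\mu=1$. By the second inequality, a non-negative combination of functions with $\mu\le j+1$, plus a constant, again has $\mu\le j+1$. By the first, $\mu(\relu(G))\le\mu(G)+\mu(0)=\mu(G)+1$.
\end{proof}

\subsection*{The construction}

Return to $T=\{5,\ldots,5^m\}$, and write $\ell_t(x,y)=tx+t^2y-t^3$, so that $f_m=\max_{t\in T}\ell_t$. The regions of $f_m$ are the open convex sets
\[
A_t=\{(x,y)\in\R^2:\ell_t(x,y)>\ell_s(x,y)\text{ for all }s\in T\setminus\{t\}\}.
\]

\begin{claim}\label{clm:regions}
The sets $A_t$ are non-empty and form an interlocked family.
\end{claim}

\begin{proof}
On the line $x+2ty=3t^2$ we have the identity
\[
\ell_t-\ell_s=(t-s)^2(s+2t-y).
\]
All $s\in T$ are positive, so $A_t$ contains the half-line
\[
R_t=\{(x,y):x+2ty=3t^2,\ y\le2t\}.
\]
In particular, it contains the points $p_t=(3t^2,0)$ and $q_t=(-t^2,2t)$.

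Let $u<t$ be in $T$. Then $t>4u$, so $\lambda=3u^2/(t^2-4ut)$ is positive. The point $-\lambda q_t=(\lambda t^2,-2\lambda t)$ satisfies $x+2uy=3u^2$ and $y<0$, so it lies on $R_u\subseteq A_u$. Thus $\conv(A_u\cup A_t)$ contains $q_t$ and $-\lambda q_t$, and therefore the origin. It then contains the segment from the origin to $p_t$. This segment passes through $p_s\in A_s$ for every $s\le t$ in $T$.
\end{proof}

\subsection*{The lower bound proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Define $\mu$ by the family in Claim~\ref{clm:regions}. The piece of $f_m$ on $A_t$ is $\ell_t$, so $\mu(f_m)=m$. By Lemma~\ref{lem:count}, every ICNN for $f_m$ has depth at least $m-1$. Fixing $z=-1$ in an ICNN for $F_m$ gives an ICNN for $f_m$ of no larger depth, so the bound holds for $F_m$ too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:valerdi}]
By~\eqref{eq:support}, Lemma~\ref{lem:count} and induction on $d$, every $P\subset\R^3$ of polytope depth at most $d$ satisfies $\mu(h_P(\cdot,\cdot,-1))\le2^d$. For $P=P_m$ this says $m\le2^d$. Conversely, the convex hull of at most $2^d$ points has polytope depth at most $d$, as we see by repeatedly splitting the points into halves.
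\end{proof}

\begin{remark}
The hardness of $P_m$ is not visible in its chains of triangular faces. By Gale's evenness condition~\cite[Section 4.7]{grunbaum}, each facet of $P_m$ contains the first vertex or the last one. Two vertex deletions therefore destroy all the facets. The count $\mu$ drops by at most two, because the interlocking condition also relates regions that are not adjacent.
\end{remark}

\section{Upper bounds}\label{app:upper}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
It suffices to treat $F_m$, since $f_m$ is a restriction of it. Applying~\eqref{eq:add} a total of $m-1$ times gives an ICNN of depth $m-1$.

For the unrestricted network, fix an input $(x,y,z)$. Put $g(t)=tx+t^2y+t^3z$, and for $1\le i\le m$ let
\[
g_i=g(5^i)
\qquad\text{and}\qquad
b_i=\max\{g_1,g_i,g_m\}.
\]
Suppose that $b_i>b_j<b_l$ for some $i<j<l$. Then $g_i$ and $g_l$ both exceed each of $g_1,g_j,g_m$. It follows that $1<i<j<l<m$ and
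\[
g_1<g_i>g_j<g_l>g_m.
\]
By the mean value theorem, $g'$ changes sign at least three times. This is impossible for a polynomial of degree at most two. Hence $b_1,\ldots,b_m$ is non-decreasing up to its maximum and non-increasing afterwards. The maximum is then $b_1$ plus the sum of the positive increments:
\[
F_m(x,y,z)=\max_i b_i=b_1+\sum_{i=1}^{m-1}\big(\max\{b_i,b_{i+1}\}-b_i\big).
\]
Each $b_i$ and each $\max\{b_i,b_{i+1}\}$ is a maximum of at most four linear functions of $(x,y,z)$. Two rounds of $\max\{v,w\}=w+\relu(v-w)$ compute such a maximum in depth two with a constant number of gates. The total size is $O(m)$.
\end{proof}

\section{The maximum function and monotone depth}\label{app:max}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
The upper bounds come from~\eqref{eq:add} and from the definition of $\mathsf m_n$.

For the lower bound on $\MAX_n$, let $T=\{1,\ldots,n\}$ and $A_t=\{x\in\R^n:x_t>x_s\text{ for all }s\ne t\}$. For distinct $s,t,u$, the unit vector $e_s\in A_s$ is the midpoint of $e_s+2(e_t-e_u)\in A_t$ and $e_s+2(e_u-e_t)\in A_u$. The interlocking condition is trivial for $s\in\{t,u\}$, so the family is interlocked. Since $\mu(\MAX_n)=n$, Lemma~\ref{lem:count} shows that the ICNN depth is at least $n-1$.

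Unrolling the recursion gives $\mathsf m_n(x)=\max\{0,\ x_n,\ x_n+x_{n-1},\ \ldots,\ x_n+\cdots+x_1\}$, and so
\[
\MAX_{n+1}(z)=z_{n+1}+\mathsf m_n(z_1-z_2,\ldots,z_n-z_{n+1}).
\]
This turns a monotone network of depth $k$ for $\mathsf m_n$ into an ICNN of depth $k$ for $\MAX_{n+1}$. Hence $k\ge n$.
\end{proof}

\end{document}
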